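\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{geometry}
\usepackage{dsfont}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{Maximal Spread of Conditional Expectations:\\ a Converse to the Sphere Bound and Sharp $L^p$ Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The conditional expectations of a square-integrable variable lie on a sphere in $L^2$. For $1<p<\infty$ we prove that the $L^p$ version of this fact implies every continuous, even, $p$-homogeneous moment inequality that holds between an arbitrary real $\xi\in L^p$ and its conditional expectations $X_1,\dots,X_n$ on arbitrary $\sigma$-fields. Each such inequality is equivalent to a pointwise one with $n$ real parameters. We then find the best constant in $\|\max_{i,j}|X_i-X_j|\|_p\le C\|\xi\|_p$ for all these $p$ and all $n\ge2$. For $p\neq2$ we also show that a polynomial in conditional expectations has the same largest $L^p$ norm as the corresponding polynomial in contractive projections. When $\xi$ has to be an indicator, we describe all possible $L^2$ distances between three opinions.
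\end{abstract}

\section{Introduction}
\subsection{Background and contributions}

Several experts share a probability space $(\Omega,\F,\PP)$ and predict the same quantity $\xi$ from different information. How far apart can their predictions be? The information of the $i$-th expert is a $\sigma$-field $\G_i\subset\F$, and the prediction is
$$X_i=\E(\xi|\G_i).$$
No inclusion or independence between the $\sigma$-fields is assumed. Such a vector $(X_1,\dots,X_n)$ is called coherent, and we write
$$\mathcal{C}(\xi)=\{\E(\xi|\G)\ :\ \G\subset\F\}.$$

Most of the literature, starting with Dubins and Pitman \cite{DP}, concerns an indicator $\xi=\mathds{1}_A$. Sharp bounds on the tail of the spread are given in \cite{BPal,COtail}, and on its mean in \cite{BPit,COmean}. Our starting point is the following observation of Cichomski \cite{C}. A Hilbert space argument for two experts was found independently in \cite{ABST}.

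\begin{theo}[\cite{C}]\label{source}
The set $\mathcal{C}(\mathds{1}_A)$ lies on the sphere in $L^2$ with centre $\frac12(\mathds{1}_A+\PP(A))$ and radius $\frac12\sqrt{\PP(A)(1-\PP(A))}$.
\end{theo}

\noindent This gives the sharp bound $\E|X_1-X_2|^\alpha\le2^{-\alpha}$ for $\alpha\le2$. The method appears to have two limitations. It is tied to the exponent $2$, and it keeps just one of the infinitely many identities which define a conditional expectation. Indeed, Kravchenko \cite{K} showed that for indicators it can fail to be sharp even for quadratic functionals. He treated larger exponents by a dual problem whose unknowns are functions.

We show that both limitations disappear once $\xi$ ranges over all of $L^p$. Throughout, random variables are real, $1<p<\infty$, and
$$q=\frac{p}{p-1},\qquad J(x)=|x|^{p-1}\operatorname{sgn}x,\qquad \kappa=\frac{(p-1)^{p-1}}{p^p}.$$
For $\xi\in L^p$ we define its \emph{$p$-sphere} by
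$$\mathcal{S}_p(\xi)=\Big\{X\in L^p\ :\ \E\big[J(X)(\xi-X)\big]=0\Big\}.$$
For $p=2$ this is the sphere whose diameter joins $0$ to $\xi$. If $X=\E(\xi|\G)$, then $J(X)\in L^q$ is $\G$-measurable, so
\begin{equation}\label{incl}
\mathcal{C}(\xi)\subset\mathcal{S}_p(\xi).
\end{equation}
Theorem \ref{source} is the case $p=2$, $\xi=\mathds{1}_A-\PP(A)$. Our main result is a converse to (\ref{incl}).

\begin{theo}\label{main}
Let $\Phi:\R^{n+1}\to\R$ be continuous, with $\Phi(tw)=|t|^p\Phi(w)$ for all $t\in\R$ and $w\in\R^{n+1}$. The following conditions are equivalent.
\begin{enumerate}
\item[(a)] On every probability space, $\E\Phi(\xi,X_1,\dots,X_n)\le0$ for all $\xi\in L^p$ and $X_i\in\mathcal{C}(\xi)$.
\item[(b)] On every probability space, $\E\Phi(\xi,X_1,\dots,X_n)\le0$ for all $\xi\in L^p$ and $X_i\in\mathcal{S}_p(\xi)$.
\item[(c)] There are real numbers $c_1,\dots,c_n$ such that
$$\Phi(z,x_1,\dots,x_n)\ \le\ \sum_{i=1}^nc_i\,J(x_i)(x_i-z)\qquad\text{for all }z,x_1,\dots,x_n\in\R.$$
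\end{enumerate}
\end{theo}

\noindent Thus a problem about all probability spaces and all $\sigma$-fields becomes finite-dimensional, and no unknown function has to be guessed. We use this to determine the maximal spread. For $n\ge2$, let $C_{p,n}$ be the least constant such that
\begin{equation}\label{spread}
\Big\|\max_{1\le i,j\le n}|X_i-X_j|\Big\|_p\ \le\ C_{p,n}\,\|\xi\|_p
\end{equation}
on every probability space, for all $\xi\in L^p$ and $X_1,\dots,X_n\in\mathcal{C}(\xi)$.

\begin{theo}\label{const}
For $p>2$ the system
\begin{equation}\label{ab}
a^{p-2}+b^{p-2}=2,\qquad a^{p-1}-b^{p-1}=2
\end{equation}
has exactly one solution with $a,b>0$, and the number $n_p=2(p-1)(a-1)(b+1)$ is greater than $2$. The constants in (\ref{spread}) are as follows.
\begin{enumerate}
\item[(i)] If $p>2$ and $n\le n_p$, in particular if $n=2$, then
$$C_{p,n}=\frac{a+b}{q}\Big(\frac{n}{n_p}\Big)^{1/p}.$$
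\item[(ii)] If $p>2$ and $n\ge n_p$, then
$$C_{p,n}=\max\Big\{x-y\ :\ x,y\in\R,\ \ |x|^p+|y|^p-J(x)-J(y)=(n-2)\kappa\Big\}.$$
\item[(iii)] If $p=2$, then $C_{2,n}=\sqrt{n/2}$.
\item[(iv)] If $1<p<2$, then $(C_{p,n})^p=(C_{q,2})^p+2^{p-1}(n-2)\kappa$.
\end{enumerate}
\end{theo}

\noindent For example, $p=3$ gives $(a,b)=(\frac32,\frac12)$ and $n_3=3$. Hence $C_{3,3}=\frac43$, and for two $\sigma$-fields we get the sharp inequality
$$\E\big|\E(\xi|\G)-\E(\xi|\mathcal{H})\big|^3\ \le\ \frac{128}{81}\,\E|\xi|^3.$$
The closest earlier result concerns the case in which one of the two experts knows $\xi$. Franchetti \cite{F} found the best constant in $\|\xi-\E\xi\|_p\le C\|\xi\|_p$, and Shargorodsky and Sharia \cite{SS} proved that it also serves for $\xi-\E(\xi|\G)$. For $p=3$ that constant is $1.0957\ldots$, while $C_{3,2}=1.1647\ldots$. Cichomski and Os\k{e}kowski \cite{COdoob} proved a Doob-type $L^p$ estimate for the maximum of a coherent family made of several martingales.

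The proof of Theorem \ref{main} also applies to iterated predictions, in which one $\sigma$-field may be used many times. A \emph{contractive projection} is a linear operator $\Pi$ on $L^p$ with $\Pi^2=\Pi$ and $\|\Pi\|\le1$.

\begin{theo}\label{poly}
Let $p\ne2$, and let $W$ be a real polynomial in $n$ non-commuting variables. The supremum of $\|W(\Pi_1,\dots,\Pi_n)\|_{L^p\to L^p}$, over all probability spaces and all contractive projections $\Pi_i$, does not change if the $\Pi_i$ are required to be conditional expectations.
\end{theo}

These theorems let the law of $\xi$ vary, and they do not give sharp bounds for indicators. In that setting we prove an exact converse to Theorem \ref{source} for three experts. Its analogue for six experts is false (Remark \ref{hex}).

\begin{theo}\label{three}
Three numbers are the pairwise $L^2$ distances of three conditional probabilities of one event if and only if they are the pairwise distances of three points, not necessarily distinct, on a sphere of radius $\frac14$ in $\R^3$. The event can always be chosen with probability $\frac12$.
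\end{theo}

\subsection{Related constructions}

For quadratic $\Phi$, the equivalence of (a) and (b) follows from the classical fact that orthogonal projections in a Gaussian space are conditional expectations. For symmetric $p$-stable pairs with $p<2$ the regression is again linear, and its coefficient is expressed through $J$; see Kanter \cite{Ka}. Such variables have no $p$-th moment, and they do not exist for $p>2$. We keep only their scale invariance, and multiply by a truncated Pareto variable. The idea of absorbing a change of density in an extra scale coordinate is that of the Maharam extension \cite{M}. In Section 3, summing the constraints and applying H\"older's inequality follows the pattern of \cite{GM,COdoob}. Assigning opinions to experts in random order is a device used in \cite{AB}.

\section{Reduction to the sphere}

In this section we prove Theorems \ref{main} and \ref{poly}. We multiply all variables by one independent factor which is spread over many scales. After that, every point of the $p$-sphere is close to a conditional expectation.

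\subsection{A random change of scale}

\begin{defi}
For $N>0$, let $T$ have density proportional to $e^{-pt}$ on $[0,N]$, and let $\varepsilon$ be an independent fair sign. We put
$$S_N=\lambda_N\,\varepsilon\, e^{T},$$
where $\lambda_N>0$ is chosen so that $\E|S_N|^p=1$.
\end{defi}

\noindent We realise $S_N$ on a product extension of $(\Omega,\F,\PP)$, independently of $\F$, and keep the symbols $\PP$ and $\E$. The variable $S_N$ is bounded and has mean zero. The map $f\mapsto S_Nf$ is a linear isometry of $L^p(\F)$ into $L^p$ of the extension.

\begin{defi}
Let $h\in L^p(\F)$ have norm one, let $\G\subset\F$, and put $\mathrm{d}\Q=|h|^p\,\mathrm{d}\PP$. For $f\in L^p(\F)$ we have $f/h\in L^p(\Q)$, and we define
$$\Pi_{h,\G}f=h\cdot\E_{\Q}\Big(\frac fh\ \Big|\ \G\Big)\ \text{ on }\{h\neq0\},\qquad\quad \Pi_{h,\G}f=0\ \text{ on }\{h=0\}.$$
\end{defi}

\begin{prop}\label{scale}
Let $\G_N$ be the $\sigma$-field generated by $\G$ and $S_Nh$. For every $f\in L^p(\F)$,
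$$\lim_{N\to\infty}\big\|\E(S_Nf|\G_N)-S_N\,\Pi_{h,\G}f\big\|_p=0.$$
\end{prop}

\noindent\textit{Proof}: Write $S=S_N$, $Y=\E(Sf|\G_N)$ and $g=f/h$. The event $\{h=0\}$ belongs to $\G_N$, and each event of $\G_N$ contained in it belongs to $\F$. Since $\E S=0$, it follows that $Y=0$ on $\{h=0\}$.

Consider the probability measure $\mathrm{d}\Q_N=|Sh|^p\,\mathrm{d}\PP$. Under $\Q_N$, the point $\omega\in\Omega$, the sign $\varepsilon$ and the variable $T$ are independent. Moreover, $\omega$ has law $\Q$, the sign is fair, and $T$ is uniform on $[0,N]$. The variable $J(Sh)\in L^q$ is $\G_N$-measurable, so for $B\in\G_N$ we have
$$\E_{\Q_N}[\mathds{1}_B\,g]=\E[\mathds{1}_B\,J(Sh)\,Sf]=\E[\mathds{1}_B\,J(Sh)\,Y]=\E_{\Q_N}\Big[\mathds{1}_B\frac{Y}{Sh}\Big].$$
Thus $Y=Sh\cdot\E_{\Q_N}(g|\G_N)$ on $\{h\ne0\}$, and
\begin{equation}\label{change}
\big\|Y-S\,\Pi_{h,\G}f\big\|_p=\big\|\E_{\Q_N}(g|\G_N)-\E_{\Q}(g|\G)\big\|_{L^p(\Q_N)}.
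\end{equation}

We show that the right-hand side tends to zero for every $g\in L^p(\Q)$. It is a seminorm in $g$, bounded by $2\|g\|_{L^p(\Q)}$, so we may assume that $g$ is bounded. Since $\G\subset\G_N$, we may also subtract $\E_\Q(g|\G)$ from $g$ and rescale. This leaves the case
$$|g|\le1,\qquad \E_\Q(g|\G)=0.$$
The sign of $\E_{\Q_N}(g|\G_N)$ has the form $\varphi(\omega,Sh)$, where $\varphi$ is $\G\otimes\mathcal{B}(\R)$-measurable and $|\varphi|\le1$. Hence the $p$-th power of (\ref{change}) is at most
$$\E_{\Q_N}\big|\E_{\Q_N}(g|\G_N)\big|=\E_{\Q_N}\big[g\,\varphi(\omega,Sh)\big].$$
For fixed $\omega$ with $h(\omega)\neq0$, multiplying $S$ by $h(\omega)$ keeps the sign fair and shifts $T$ by $\ln|h(\omega)|$. So the laws of $Sh(\omega)$ and $S$ under $\Q_N$ are at total variation distance $\min(1,|\ln|h(\omega)||/N)$. Therefore
$$\E_{\Q_N}\big[g\,\varphi(\omega,Sh)\big]\ \le\ \E_{\Q_N}\big[g\,\varphi(\omega,S)\big]+2\,\E_\Q\min\Big(1,\frac{|\ln|h||}{N}\Big).$$
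The first term vanishes, because $S$ is independent of $\omega$ and $\E_\Q(g|\G)=0$. The second tends to zero by dominated convergence. \ \ \ $\square$

\begin{coro}\label{approx}
If $X\in\mathcal{S}_p(\xi)$, then $\ \big\|\E(S_N\xi\,|\,S_NX)-S_NX\big\|_p\to0\ $ as $N\to\infty$.
\end{coro}

\noindent\textit{Proof}: For $X=0$ this holds because $\E S_N=0$. Otherwise take $h=X/\|X\|_p$ and the trivial $\sigma$-field $\G$. Then
$$\Pi_{h,\G}\,\xi=X\cdot\frac{\E[J(X)\xi]}{\E|X|^p}=X,$$
and Proposition \ref{scale} applies. \ \ \ $\square$
\\ \\The factor $S_N$ does not depend on $X$, so it works for any finite number of experts at once.

\subsection{Homogeneous inequalities}

\noindent\textit{Proof of Theorem \ref{main}}: The implication (c)$\Rightarrow$(a) follows from (\ref{incl}) by integration.

(a)$\Rightarrow$(b). For each $\eta>0$ there is $L<\infty$ such that
\begin{equation}\label{cont}
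|\Phi(w')-\Phi(w)|\le\eta|w|^p+L|w'-w|^p\qquad\text{for all }w,w'\in\R^{n+1}.
\end{equation}
Indeed, $|\Phi(w')|$ is at most a constant times $|w'|^p$, which settles $w=0$. Otherwise we may assume $|w|=1$. We then use uniform continuity when $w'$ is near $w$, and the same growth bound when it is not.

Now let $X_i\in\mathcal{S}_p(\xi)$, and put
$$w=S_N\cdot(\xi,X_1,\dots,X_n),\qquad w'=\big(S_N\xi,\ \E(S_N\xi|S_NX_1),\dots,\E(S_N\xi|S_NX_n)\big).$$
By (a), $\E\Phi(w')\le0$. By homogeneity, $\E\Phi(w)=\E\Phi(\xi,X_1,\dots,X_n)$, and $\E|w|^p$ does not depend on $N$. By Corollary \ref{approx}, $\E|w'-w|^p\to0$. We integrate (\ref{cont}), let $N\to\infty$, and then let $\eta\to0$. This gives (b).

(b)$\Rightarrow$(c). Put $\phi_i(z,x)=J(x_i)(x_i-z)$. Let $\mathcal{K}\subset\R^{n+1}$ be the convex cone generated by the values of $(\Phi,\phi_1,\dots,\phi_n)$. Each element of $\mathcal{K}$ is a nonnegative multiple of the expectation of this map at a random vector with finitely many values. So (b) implies $(1,0,\dots,0)\notin\mathcal{K}$. Separating this point from $\mathcal{K}$, we find numbers $c_0\ge0$ and $c_1,\dots,c_n$, not all zero, with
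$$c_0\,\Phi\ \le\ \sum_{i=1}^nc_i\,\phi_i.$$
Suppose that $c_0=0$. Setting $x_j=0$ for $j\neq i$ gives $c_i\phi_i\ge0$. Since $\phi_i$ takes both signs, all $c_i$ vanish, which is a contradiction. Hence $c_0>0$, and we divide by it. \ \ \ $\square$

\subsection{Contractive projections}

We need the following theorem of And\^o \cite{A}. It is used only for Theorem \ref{poly}.

\begin{theo}[\cite{A}]\label{ando}
If $1<p<\infty$ and $p\neq2$, then every nonzero contractive projection on $L^p(\Omega,\F,\PP)$ equals $\Pi_{h,\G}$ for some $h$ of norm one and some $\G\subset\F$.
\end{theo}

\noindent\textit{Proof of Theorem \ref{poly}}: Conditional expectations are contractive projections, so one inequality is immediate. For the other, fix contractive projections $\Pi_1,\dots,\Pi_n$. By Theorem \ref{ando} and Proposition \ref{scale}, there are conditional expectations $E_1^N,\dots,E_n^N$ on the extended space such that
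$$\|E_i^N(S_Nf)-S_N\Pi_if\|_p\to0\qquad\text{for all }f\in L^p(\F).$$
If $\Pi_i=0$, we take the trivial $\sigma$-field. The operators $E_i^N$ are contractions, so induction on $k$ gives
$$\|E^N_{i_1}\cdots E^N_{i_k}(S_Nf)-S_N\,\Pi_{i_1}\cdots\Pi_{i_k}f\|_p\to0.$$
Since $f\mapsto S_Nf$ is a linear isometry, we conclude that
$$\liminf_{N\to\infty}\|W(E_1^N,\dots,E_n^N)\|\ \ge\ \|W(\Pi_1,\dots,\Pi_n)\|.\ \ \ \square$$

\section{Solution for $\E\max_{i,j}|X_i-X_j|^p$}

In this section we prove Theorem \ref{const}. We first express $C_{p,n}$ through the convex hull of a planar curve which does not depend on $n$. We then find the upper boundary of this hull.

\subsection{Reformulation as a planar problem}

\begin{defi}
Let $K_p$ be the convex hull of the compact set
$$\Gamma_p=\Bigg\{\bigg(\Big|\frac{J(x)+J(y)}2\Big|^q,\ \Big|\frac{x-y}2\Big|^p\bigg)\ :\ |x|^p+|y|^p=2\Bigg\}.$$
Put $s=(n-2)\kappa/2$. For $u\ge0$, let $m(u)$ be the largest solution $m\ge0$ of
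$$m=(mu)^{1/q}+s.$$
\end{defi}

\begin{prop}\label{planar} We have
$$(C_{p,n})^p\ =\ 2^p\sup_{(u,v)\in K_p}m(u)\,v.$$
\end{prop}

\noindent\textit{Proof}: Maximising over $x$ shows that
\begin{equation}\label{young}
J(x)(z-x)\le\kappa|z|^p,\qquad\text{with equality for }x=z/q.
\end{equation}
Let $\|\xi\|_p=1$ and $X_1,\dots,X_n\in\mathcal{C}(\xi)$. Put $X=\max_iX_i$ and $Y=\min_iX_i$. We add the $n$ identities given by (\ref{incl}), order the values $X_i$ at each point, and apply (\ref{young}) to the $n-2$ middle ones. This yields
\begin{equation}\label{sum}
0\ \le\ \E\big[J(X)(\xi-X)+J(Y)(\xi-Y)\big]+2s.
\end{equation}
We may assume that $X$ and $Y$ are not both zero, and define $m,u,v$ by
\begin{equation}\label{muv}
m=\E\frac{|X|^p+|Y|^p}2,\qquad mu=\E\Big|\frac{J(X)+J(Y)}2\Big|^q,\qquad mv=\E\Big|\frac{X-Y}2\Big|^p.
\end{equation}
All three integrands are homogeneous of degree $p$. Hence $(u,v)$ is a weighted average of points of $\Gamma_p$, and it lies in $K_p$. By (\ref{sum}) and H\"older's inequality, $m\le(mu)^{1/q}+s$, so $m\le m(u)$. Therefore $\E|X-Y|^p\le2^pm(u)v$.

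Conversely, fix $(u,v)\in K_p$ and put $m=m(u)$. There is a pair $(X,Y)$ with finitely many values which satisfies (\ref{muv}). Choose $\xi$ with finitely many values such that
$$\|\xi\|_p=1,\qquad\E\Big[\xi\cdot\frac{J(X)+J(Y)}2\Big]=(mu)^{1/q}.$$
Let $(X_1,\dots,X_n)$ be obtained from
$$\big(X,\ Y,\ \xi/q,\ \dots,\ \xi/q\big)$$
by an independent, uniformly distributed permutation. By the equality case of (\ref{young}), for each $i$ we have
$$n\,\E\big[J(X_i)(\xi-X_i)\big]=2(mu)^{1/q}-2m+2s=0.$$
So $X_i\in\mathcal{S}_p(\xi)$. We apply Theorem \ref{main} to $\Phi=\max_{i,j}|x_i-x_j|^p-(C_{p,n})^p|z|^p$ and obtain
$$(C_{p,n})^p\ \ge\ \E|X-Y|^p=2^pm(u)\,v.\ \ \ \square$$

\subsection{Geometry of the curve}

\begin{lemma}\label{shape}
Let $p>2$. Then (\ref{ab}) has exactly one positive solution. Define $u_*$ and $c$ by
$$\frac1{u_*}=1+\frac{n_p}{2(p-1)},\qquad c=\frac{2(p-1)}{n_p}\Big(\frac{a+b}2\Big)^p.$$
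The set $K_p$ lies on or below the line $v=c(1-u)$. Its upper boundary follows $\Gamma_p$ for $0\le u\le u_*$, and follows this line for $u_*\le u\le1$.
\end{lemma}

\noindent\textit{Proof}: By symmetry, it suffices to take $(x,y)$ proportional to $(1,t)$ with $-1\le t\le1$. So $\Gamma_p$ is traced by
$$u(t)=2^{1-q}\,\frac{(1+J(t))^q}{1+|t|^p},\qquad v(t)=2^{1-p}\,\frac{(1-t)^p}{1+|t|^p}.$$
Differentiation gives
$$u'(t)=2^{1-q}p\,\frac{|t|^{p-2}(1+J(t))^{q-1}(1-t)}{(1+|t|^p)^2},\qquad v'(t)=-2^{1-p}p\,\frac{(1-t)^{p-1}(1+J(t))}{(1+|t|^p)^2}.$$
Thus $\Gamma_p$ is the graph of a continuous decreasing function $f$ on $[0,1]$, with $f(0)=1$ and $f(1)=0$. Since $(q-1)(p-2)=2-q$, for $0<|t|<1$ we have
\begin{equation}\label{slope}
f'(u(t))=-2^{q-p}H(t)^{p-2},\qquad H(t)=\frac{(1-t)(1+J(t))^{q-1}}{|t|}.
\end{equation}
The function $H$ can be written as
$$H(t)=\begin{cases}(1+|t|^{-1})(1-|t|^{p-1})^{q-1}&\text{for }-1<t<0,\\ (1-t)(1+t^{1-p})^{q-1}&\text{for }\ 0<t<1.\end{cases}$$
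It increases from $0$ to $\infty$ on the first interval, and decreases on the second. Put $u_0=u(0)<1$. Then $f$ is strictly concave on $[0,u_0]$, where its slope falls from $0$ to $-\infty$, and $f$ is convex on $[u_0,1]$.

It follows that $f(u)+(1-u)f'(u)$ decreases strictly from $1$ to $-\infty$ on $(0,u_0)$. So exactly one tangent to the concave arc passes through $(1,0)$. This tangent dominates $f$ on $[0,u_0]$ by concavity. It dominates $f$ at both ends of $[u_0,1]$, and hence on all of that interval by convexity. The upper boundary of $K_p$ therefore follows $f$ up to the point of tangency, and follows the tangent afterwards.

It remains to locate this point. Each $t\in(-1,0)$ corresponds to exactly one pair $a>b>0$ with $t=-b/a$ and $a^{p-1}-b^{p-1}=2$. Put $M=(a^p+b^p)/2$. By homogeneity and (\ref{slope}),
$$u=\frac1M,\qquad v=\frac1M\Big(\frac{a+b}2\Big)^p,\qquad f'(u)=-\Big(\frac{a+b}{2ab}\Big)^{p-2}.$$
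The condition $v+(1-u)f'(u)=0$ becomes $4(M-1)=(ab)^{p-2}(a+b)^2$. On the other hand,
$$(ab)^{p-2}(a+b)^2=(a^p+b^p)(a^{p-2}+b^{p-2})-(a^{p-1}-b^{p-1})^2=2M(a^{p-2}+b^{p-2})-4.$$
So the condition is equivalent to $a^{p-2}+b^{p-2}=2$. This proves existence and uniqueness for (\ref{ab}). For this solution,
$$2M=(a-b)(a^{p-1}-b^{p-1})+ab(a^{p-2}+b^{p-2})=2(a-b+ab).$$
Hence $M-1=(a-1)(b+1)=n_p/(2(p-1))$. The point of tangency has $u=1/M=u_*$, and the slope there is $-v/(1-u)=-c$. \ \ \ $\square$

\begin{lemma}\label{np}
For every $p>2$ we have $n_p>2$, or equivalently $u_*<1/q$.
\end{lemma}

\noindent\textit{Proof}: We have to show that $(p-1)(a-1)(b+1)>1$. From (\ref{ab}) we get $a^{p-1}>2$, and
\begin{equation}\label{rel}
a^{p-2}(a-1)=b^{p-2}(b+1),\qquad a^{p-2}(a+b)=2(b+1).
\end{equation}
The first identity is the difference of the two equations. The second follows by adding $a^{p-2}(b+1)$ to both sides of the first.

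Suppose that $p\le3$. The function $t^{p-2}$ is concave, so the first equation in (\ref{ab}) gives $a+b\ge2$. By (\ref{rel}), $b+1\ge a^{p-2}$. Therefore
$$(p-1)(a-1)(b+1)\ \ge\ (p-1)(a-1)a^{p-2}\ \ge\ a^{p-1}-1\ >\ 1.$$

Suppose now that $p>3$. We have $(p-1)(a-1)\ge\ln a^{p-1}>\ln2$, and $13\ln2>9$. So it suffices to prove $b\ge\frac49$. If $b<\frac49$, then $w=a^{p-2}=2-b^{p-2}>\frac{14}9$, and hence $w\ln w>0.68$. But (\ref{rel}) gives
$$w\ln w\ \le\ (p-2)a^{p-2}(a-1)=(p-2)b^{p-2}(b+1)\ \le\ \frac{13}9\,\max_{r\ge0}\,r\Big(\frac49\Big)^r=\frac{13}{9e\ln(9/4)}<0.66,$$
which is a contradiction. \ \ \ $\square$

\subsection{Solution of the planar problem}

\noindent\textit{Proof of Theorem \ref{const}}: The claims about (\ref{ab}) and $n_p$ are contained in Lemmas \ref{shape} and \ref{np}. We evaluate the supremum in Proposition \ref{planar} using the variable $U=u\,m(u)$. We have $m(u)=U^{1/q}+s$, and for $u>0$,
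\begin{equation}\label{uU}
\frac1u=U^{-1/p}+\frac sU.
\end{equation}
This is an increasing bijection between $U\in(0,\infty)$ and $u\in(0,\infty)$.
\\ \\ \textit{The case $p>2$.} On the line $v=c(1-u)$ we have
\begin{equation}\label{line}
m(u)\,v=c\,\big(s+U^{1/q}-U\big).
\end{equation}
The function $U^{1/q}-U$ increases up to $U=q^{-p}$, where it equals $\kappa$, and decreases afterwards. Since $\kappa q^p=1/(p-1)$, formula (\ref{uU}) shows that this value of $U$ corresponds to $u=u_n$, where
$$\frac1{u_n}=q+\frac{n-2}{2(p-1)}=1+\frac n{2(p-1)}.$$

If $n\le n_p$, then $u_*\le u_n<1$. By Lemma \ref{shape}, the best point of the line belongs to $K_p$, and no point of $K_p$ lies above the line. Hence
$$(C_{p,n})^p=2^pc\,(s+\kappa)=2^{p-1}c\,n\kappa=\Big(\frac{a+b}q\Big)^p\frac n{n_p},$$
which is (i).

If $n\ge n_p$, then $u_n\le u_*$, so (\ref{line}) decreases on $[u_*,1]$. By Lemma \ref{shape}, the supremum may be restricted to $\Gamma_p$. For a point of $\Gamma_p$, the pair in (\ref{muv}) can be taken to be a constant $(x,y)$ with $x\ge y$ and $J(x)+J(y)\ge0$. The equation defining $m(u)$ then reads
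$$|x|^p+|y|^p-J(x)-J(y)=(n-2)\kappa,$$
and $2^pm(u)v=(x-y)^p$. This gives the upper bound in (ii). Conversely, let $(x,y)$ be any solution of this equation. The coordinates of a uniform random permutation of $(x,y,1/q,\dots,1/q)$ lie in $\mathcal{S}_p(1)$, so $C_{p,n}\ge x-y$ by Theorem \ref{main}. \ \ \ $\triangle$
\\ \\ \textit{The case $p=2$.} By the parallelogram law, $K_2$ is the segment $v=1-u$, $0\le u\le1$. The computation for (i) applies with $c=1$ and $\kappa=\frac14$. It gives $(C_{2,n})^2=n/2$. \ \ \ $\triangle$
\\ \\ \textit{The case $p<2$.} The substitution $(x,y)\mapsto(J(x),-J(y))$ shows that $\Gamma_p$ is obtained from $\Gamma_q$ by exchanging the two coordinates. Let $c$ be the constant of Lemma \ref{shape} for the exponent $q>2$. By Lemmas \ref{shape} and \ref{np}, we have $v\le1-u/c$ on $K_p$, and $K_p$ contains every point of the line $v=1-u/c$ with $1/p\le v\le1$. Thus, on $K_p$,
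$$m(u)\,v\ \le\ s+U^{1/q}-\frac Uc\ \le\ s+\kappa\,c^{p-1}.$$
Both inequalities are equalities at the point of the line with $U=(c/q)^p$. By (\ref{uU}), this point has $u\le c/q$. Hence $v\ge1/p$, and the point belongs to $K_p$. Therefore
$$(C_{p,n})^p=2^p\kappa\,c^{p-1}+2^ps=(C_{p,2})^p+2^{p-1}(n-2)\kappa.$$
Finally, a difference of two conditional expectations is its own adjoint, so $C_{p,2}=C_{q,2}$. \ \ \ $\triangle$ \ $\square$
\\ \\By Theorem \ref{poly}, for $p\ne2$ the number $C_{p,2}$ is also the sharp bound on the distance between two contractive projections on $L^p$. For opinions on an event, Theorem \ref{const} compares the spread with what the experts would learn by pooling their information.

\begin{coro}
Let $X_i=\PP(A|\G_i)$ and $Z=\PP(A|\G_1\vee\dots\vee\G_n)$. Then
$$\Big\|\max_{i,j}|X_i-X_j|\Big\|_p\ \le\ C_{p,n}\,\big\|Z-\PP(A)\big\|_p.$$
The constant is the best possible for each fixed value of $\PP(A)\in(0,1)$.
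\end{coro}

\noindent\textit{Proof}: The inequality is (\ref{spread}) with $\xi=Z-\PP(A)$. By the proof of Proposition \ref{planar} and Corollary \ref{approx}, the constant in (\ref{spread}) is approached by variables $\zeta=S_N\xi$, where $\xi$ has finitely many values. These variables are bounded and have mean zero.

Fix such a $\zeta$, with its $\sigma$-fields $\G_i$, and fix $\pi\in(0,1)$. Let $R$ be an independent uniform variable on $[0,1]$, and put $A=\{R\le\pi+\eta\zeta\}$ for a small $\eta>0$. Then $\PP(A)=\pi$, $\ X_i=\pi+\eta\,\E(\zeta|\G_i)$, and $\|Z-\pi\|_p\le\eta\|\zeta\|_p$. \ \ \ $\square$

\section{Geometry of three opinions on an event}

In this section we prove Theorem \ref{three}. An indicator cannot be rescaled at random, so we use an explicit construction instead.

\begin{defi}
A random variable $Z$ with finitely many values in $[-1,1]$ is admissible if
$$(1-z)\,\PP(Z=z)=(1+z)\,\PP(Z=-z)\qquad\text{for all }z.$$
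\end{defi}

\noindent Every variable with values in $\{0,1\}$ is admissible, and mixtures of admissible laws are admissible. If $Z$ is admissible, then $z(1-z)\PP(Z=z)$ is odd in $z$. Hence $\E Z(1-Z)=0$, and $V=2Z-1$ satisfies $\E V^2=1$.

\begin{lemma}\label{gram}
For any unit vectors $v_1,v_2,v_3\in\R^3$ there are admissible $Z_1,Z_2,Z_3$ such that the variables $V_i=2Z_i-1$ satisfy $\E V_iV_j=\langle v_i,v_j\rangle$.
\end{lemma}

\noindent\textit{Proof}: The Gram matrices of three unit vectors form a compact convex set, whose relative boundary consists of singular matrices. Since we may take mixtures, it suffices to treat linearly dependent vectors. If two of them are parallel, say $v_2=\pm v_1$, we take random signs $V_1,V_3$ with the required value of $\E V_1V_3$, and put $V_2=\pm V_1$.

Otherwise $\alpha v_1+\beta v_2+\gamma v_3=0$, where $|\alpha|,|\beta|,|\gamma|$ are the sides of a nondegenerate triangle. For unit vectors this relation determines all inner products. For instance, $2\alpha\beta\langle v_1,v_2\rangle=\gamma^2-\alpha^2-\beta^2$. So we only need to achieve $\alpha V_1+\beta V_2+\gamma V_3=0$, that is,
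\begin{equation}\label{plane}
\alpha Z_1+\beta Z_2+\gamma Z_3=\frac{\alpha+\beta+\gamma}2.
\end{equation}
After relabelling, and changing all three signs if necessary, we have $\alpha,\beta>0$ and $\gamma\le\min(\alpha,\beta)$. Put
$$z_1=\frac{\beta+\gamma-\alpha}{2\alpha},\qquad z_2=\frac{\alpha+\gamma-\beta}{2\beta},\qquad z_3=\frac{\alpha-\beta}\gamma.$$
The triangle inequalities give $|z_3|<1$, as well as $\alpha+\beta+\gamma>0$ and $\beta+\gamma<\alpha+|\gamma|+\gamma\le3\alpha$. Thus $|z_1|<1$, and in the same way $|z_2|<1$. Let $(Z_1,Z_2,Z_3)$ take the values
$$(-z_1,1,1),\qquad(z_1,1,z_3),\qquad(1,z_2,-z_3),\qquad(1,-z_2,1)$$
with probabilities $w_1,w_2,w_3,w_4$, determined by
$$\frac{w_1}{w_2}=\frac{1-z_1}{1+z_1},\qquad\frac{w_2}{w_3}=\frac{1+z_3}{1-z_3},\qquad\frac{w_3}{w_4}=\frac{1+z_2}{1-z_2}.$$
These three ratios say that $Z_1$, $Z_3$ and $Z_2$, respectively, are admissible. Each of the four values satisfies (\ref{plane}). \ \ \ $\square$
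\\ \\ \textit{Proof of Theorem \ref{three}}: By Theorem \ref{source}, three conditional probabilities of an event lie on a circle of radius at most $\frac14$. Such a circle fits on a sphere of radius $\frac14$ in $\R^3$.

Conversely, consider the points $v_i/4$, where $v_1,v_2,v_3$ are unit vectors. Take $Z_i$ from Lemma \ref{gram} and an independent fair sign $\varepsilon$. Put
$$A=\{\varepsilon=1\},\qquad X_i=\frac{1+\varepsilon Z_i}2.$$
By admissibility,
$$\PP(A\,|\,\varepsilon Z_i=z)=\frac{\PP(Z_i=z)}{\PP(Z_i=z)+\PP(Z_i=-z)}=\frac{1+z}2,$$
so $X_i=\PP(A|X_i)$. Moreover, $\|X_i-X_j\|_2=\frac14\|V_i-V_j\|_2=\frac14|v_i-v_j|$. \ \ \ $\square$

\begin{rem}\label{hex}
Six conditional probabilities of one event cannot form a regular hexagon of circumradius $\frac14$ in $L^2$.
\end{rem}

\noindent\textit{Proof}: By Theorem \ref{source}, we would have $\PP(A)=\frac12$, and the hexagon would lie on a great circle of the sphere. Put $\varepsilon=2\cdot\mathds{1}_A-1$ and $V_i=2\varepsilon(2X_i-1)-1$, so that $\varepsilon V_i/4$ is the vector from the centre to $X_i$. Then $V_i\le1$ and $\E V_i^2=1$. Opposite vertices have opposite $V_i$, so $|V_i|\le1$, and hence $V_i=\pm1$ almost surely. This contradicts $V_1+V_3+V_5=0$. \ \ \ $\square$

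\end{document}
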